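# The Anticipation Horizon of Continuous Attractor Neural Networks with Slow, Weak Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation lets the activity bump of a continuous attractor neural network run ahead of a moving input, and the usual formula for the anticipation time diverges as the input weakens. We ask how far ahead the bump can run while remaining stable. We study the full Gaussian network with divisive normalization when the ratio $\tau/\tau_v$ of the neuronal and adaptation time constants is small. Adaptation and input strengths are at most of order $\tau/\tau_v$, the rescaled input speed is bounded, and the state is a single bump at a bounded distance from the input.

In this regime the answer depends on the dimension. On a line, stable anticipation times can be arbitrarily large multiples of $\tau_v$. In two or more dimensions they stay below an explicit, speed-dependent horizon smaller than $\tau_v$, and the lead stays below $\sqrt{6/\pi}$ interaction ranges. Both bounds are sharp. The obstruction is a lateral oscillation, which sets in while the forward mode is still stable. In the plane it gives rise to periodic solutions that sweep alternately left and right.

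## 1 Introduction

A continuous attractor neural network (CANN) represents a variable such as heading or location by the position of a bump of activity [1]. Because neurons respond with a delay, the bump trails a moving input. Some neural representations instead lead the variable they encode [2]. Spike frequency adaptation offers an explanation: the bump leaves behind a trail of fatigued neurons, and the trail pushes it forward [3].

Li, Chu and Wu [4] gave a unified account of such adaptive CANNs (A-CANNs), using a Gaussian ansatz on a line. For slow inputs they obtained the anticipation time

$$t_{ant}\approx \frac{A_u\tau_v}{\alpha}\Big(m-\frac{\tau}{\tau_v}\Big),$$

where $m$ and $\alpha$ are the adaptation and input strengths and $A_u$ is the bump height. This expression is unbounded as $\alpha\to0$. Separately, they found the approximate stability condition $m-\tau/\tau_v<\alpha/A_u$. Read together, the two formulas say that $t_{ant}<\tau_v$. Is the adaptation time constant a true limit on anticipation, or an artifact of the approximation?

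Several earlier studies come close to this question. Fung et al. [5] related the anticipation time for weak, slow inputs to the instability of the resting bump. Folias and Bressloff [6] analyzed stimulus-locked pulses on a line with a Heaviside firing rate. Park and Ermentrout [7] derived an equation for the bump position under slow, weak adaptation, and used it to study oscillations around a stationary input. We adopt their scaling. Prediction horizons have been studied for linear delay filters [8], and the accumulation of leads across one-dimensional layers in [9].

In two dimensions, left–right alternating sweeps have been recorded in rats [10] and reproduced in simulations of adapting networks [11, 12]. The idea that adaptation causes alternation belongs to those models. We know of no earlier determination of the largest stable lead at finite speed.

We answer the question for the full network, for sufficiently small $\tau/\tau_v$ and under the restrictions (3) below.

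- In dimension $n\ge2$, a stable state satisfies $t_{ant}<\tau_vT_*(v)<\tau_v$, with an explicit and optimal function $T_*$ of the rescaled speed (Theorem 1).
- In dimension $n\ge2$, an anticipating state loses stability sideways as the input weakens. The back-and-forth mode studied in [4] is still stable at that point (Theorem 2).
- In dimension one there is no bound on $t_{ant}$, even for fixed $\tau$ and $\tau_v$ (Theorem 3).

Sec. 2 introduces the model and reduces its stability problem to two scalar functions. Sec. 3 treats dimensions $n\ge2$, and Sec. 4 treats the line. Sec. 5 discusses the results and their limits. The Appendixes justify the reduction and supply the uniform estimates.

## 2 Adaptive Continuous Attractor Neural Networks in $n$ Dimensions

### 2.1 The model

For $x\in\mathbb R^n$, the network of [4] reads

$$\tau\partial_tU=-U+\rho J*r-V+I^{ext},\qquad r=\frac{U^2}{1+k\rho\int U^2},\qquad \tau_v\partial_tV=-V+mU,\tag{1}$$

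with

$$J(x)=\frac{J_0}{(2\pi a^2)^{n/2}}e^{-|x|^2/2a^2},\qquad I^{ext}=\alpha e^{-|x-v_{ext}te_1|^2/4a^2}.$$

All parameters are positive. We fix $n,a,\rho,J_0$ and $k<\rho J_0^2/[2^{n+2}(2\pi a^2)^{n/2}]$. Without adaptation or input there are then two static bumps of the form $Ae^{-|x|^2/4a^2}$. From now on $A$ denotes the larger height.

A *smooth tracking state* is a solution that is stationary in the frame of the input, has components in the Sobolev space $\mathcal H=H^{n+3}(\mathbb R^n)$, and has $U/A$ within a small fixed distance of a translate of $e^{-|x|^2/4a^2}$. This distance depends only on the fixed parameters.

Such a $U$ has a unique maximum. Let $A_u$ be its value and $s_u$ its displacement from the input center. The displacement will turn out to be parallel to $e_1$, and $t_{ant}=s_u/v_{ext}$. Define

$$\varepsilon=\frac{\tau}{\tau_v},\quad M=\frac m\varepsilon,\quad \beta=\frac{\alpha}{\varepsilon A_u},\quad v=\frac{\tau_vv_{ext}}{\sqrt3a},\quad d=\frac{s_u}{\sqrt3a},\quad T=\frac dv=\frac{t_{ant}}{\tau_v}.\tag{2}$$

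We work in the regime

$$M,\ \beta,\ v,\ |d|\le R,\qquad 0<\varepsilon<\varepsilon_0(R),\tag{3}$$

where $R$ is arbitrary. There is no lower bound on the speed or the input strength.

A state is *stable* if its linearization in the moving frame decays exponentially, and *unstable* if the linearization has an eigenvalue with positive real part. These properties imply nonlinear stability and instability, respectively (Appendix B).

### 2.2 The reduced description of tracking

Measure time in units of $\tau_v$ and length in units of $\sqrt3a$. Put

$$g(z)=e^{-|z|^2/2},\qquad w(s)=e^{-s}g(vs),\qquad \mu_j(v)=\int_0^\infty s^jw(s)\,ds,\qquad b=\beta g(d).$$

As $\varepsilon\to0$, the method of [7] gives the position equation

$$\dot z=M\int_0^\infty e^{-s}\Phi\big(z(t)-z(t-s)\big)ds-\beta\,\Phi(z-vte_1),\qquad \Phi(z)=zg(z).$$

The trail repels the bump and the input attracts it. This equation serves only as a guide. The proofs use the following statement about (1), established in Appendixes A and B.

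**Proposition.** Let $(M,\beta,v,d)$ range over a bounded set, and let $\Omega=\{\operatorname{Re}\lambda\ge0,\ |\lambda|\le C_0\}$, where $C_0$ is any sufficiently large constant. There are functions $f^\varepsilon$, $D_\parallel^\varepsilon(\lambda)$ and, if $n\ge2$, $D_\perp^\varepsilon(\lambda)$, smooth in all parameters up to $\varepsilon=0$ and analytic in $\lambda$ near $\Omega$, with these properties for small $\varepsilon>0$.

1. Smooth tracking states have displacement parallel to $e_1$ and correspond one-to-one to the zeros of $f^\varepsilon$.
2. The eigenvalues of such a state in $\operatorname{Re}\lambda\ge0$ are the zeros in $\Omega$ of $D_\parallel^\varepsilon$ and $D_\perp^\varepsilon$. If there are none, the state is stable.
3. Zeros of $D_\parallel^\varepsilon$ give *forward* modes, even in $x_2,\dots,x_n$. Zeros of $D_\perp^\varepsilon$ give *lateral* modes, odd in one of these variables.

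At $\varepsilon=0$ the functions are

$$f^0=v(1-M\mu_1)+\beta d\,g(d),\tag{4}$$

$$D_\perp(\lambda)=\lambda+b-M\int_0^\infty w(s)(1-e^{-\lambda s})\,ds,\tag{5}$$

$$D_\parallel(\lambda)=\lambda+b(1-d^2)-M\int_0^\infty(1-v^2s^2)w(s)(1-e^{-\lambda s})\,ds.\tag{6}$$

The condition $f^0=0$ is the force balance

$$bT=M\mu_1(v)-1,\tag{7}$$

which we assume whenever we analyze (5) and (6). For $M>1$ the limiting intrinsic speed solves $M\mu_1(v_{int})=1$. Since $\mu_1$ decreases, (7) gives $T>0$ exactly when $v<v_{int}$, which is the criterion of [3, 4].

## 3 Tracking Dynamics in Two or More Dimensions

### 3.1 Stability analysis of the lateral mode

For $y=\omega^2$ define

$$X(y)=\int_0^\infty w(s)\cos\omega s\,ds,\qquad S(y)=\int_0^\infty w(s)\frac{\sin\omega s}{\omega}ds,\qquad Y(y)=X(0)-X(y).$$

Then $X(0)=\mu_0$, $S(0)=\mu_1$, and

$$D_\perp(i\omega)=b-MY(y)+i\omega\,[1-MS(y)].\tag{8}$$

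The key step is to write $X$ and $S$ as mixtures of decaying exponentials in $y$. Insert the classical identity $e^{-s}=\int_0^\infty(\pi t)^{-1/2}e^{-t-s^2/4t}dt$ into $X$ and perform the Gaussian integral over $s$. Also, integration by parts with $w'=-(1+v^2s)w$ gives $S=X+2v^2\,dX/dy$. We obtain

$$X(y)=\int e^{-y\theta}d\nu,\qquad S(y)=\int\eta\,e^{-y\theta}d\nu,\tag{9}$$

where the integrals are over $t>0$ and

$$\eta=\frac1{1+2v^2t},\qquad \theta=t\eta,\qquad d\nu=e^{-t}\eta^{1/2}dt,\qquad \eta=1-2v^2\theta.$$

In particular, $X$ and $S$ decrease strictly to zero.

Let $\langle\cdot\rangle_y$ denote the mean under the normalized measure $(1-e^{-y\theta})d\nu$, and define

$$\Theta(y)=\frac{S(0)-S(y)}{Y(y)}=\langle\eta\rangle_y=1-2v^2\langle\theta\rangle_y.\tag{10}$$

For $y_1<y_2$, the ratio $(1-e^{-y_1\theta})/(1-e^{-y_2\theta})$ increases strictly with $\theta$, because $y/(e^{y\theta}-1)$ decreases with $y$. Hence $\langle\theta\rangle_y$ decreases strictly with $y$, and $\Theta$ increases strictly to

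$$\boxed{\,T_*(v)=\frac{\mu_1}{\mu_0}=\frac{\int_0^\infty s\,e^{-s-v^2s^2/2}ds}{\int_0^\infty e^{-s-v^2s^2/2}ds}<1.\,}\tag{11}$$

We now count zeros for $b>0$. In the right half-plane $D_\perp=\lambda+O(1)$. If there are no imaginary zeros, the number of zeros in that half-plane is therefore $\frac12-\frac1\pi\Delta\arg$, where $\Delta\arg$ is the change of argument of $D_\perp(i\omega)$ over $0\le\omega<\infty$. The curve starts at $D_\perp(0)=b$.

If $M\mu_1\le1$, the curve stays in the upper half-plane for $\omega>0$. Then $\Delta\arg=\pi/2$ and there are no zeros.

If $M\mu_1>1$, there is a unique $y_c>0$ with $MS(y_c)=1$. Put

$$T_c(M,v)=\Theta(y_c).\tag{12}$$

The curve lies below the real axis for $0<y<y_c$ and above it for $y>y_c$. By (7) and (10), $bT=MY(y_c)T_c$, so the crossing occurs at the point $b(1-T/T_c)$. Consequently:

- for $T<T_c$, we have $\Delta\arg=\pi/2$ and no zeros;
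- for $T>T_c$, we have $\Delta\arg=-3\pi/2$ and two zeros.

At $T=T_c$ the imaginary zeros are $\pm i\sqrt{y_c}$. By (8), $\operatorname{Re}D_\perp'=-2My_cS'(y_c)>0$ there. They are therefore simple. Since $d\lambda/db=-1/D_\perp'$, they cross to the right with nonzero speed as $T=(M\mu_1-1)/b$ increases at fixed $M$ and $v$.

Finally, $y_c$ increases to infinity with $M$. Thus $T_c(M,v)<T_*(v)$, and $T_c\to T_*$ as $M\to\infty$.

*Remark.* At the level of (5) and (7), the weaker bound $T<1$ does not depend on Gaussian profiles. Suppose only that $e^sw(s)$ is bounded, positive and strictly decreasing. Then $\bar w(s)=\int_s^\infty w<w(s)$, and

$$\operatorname{Re}D_\perp(i\omega)+\frac{\operatorname{Im}D_\perp(i\omega)}{\omega}=b(1-T)-M\int_0^\infty(w-\bar w)(1-\cos\omega s)\,ds.$$

For $T\ge1$ this is negative, so the curve avoids $[0,\infty)$ for $\omega>0$. It starts downward, since $D_\perp'(0)=-bT$. Hence there are again two unstable zeros.

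### 3.2 Stability analysis of the forward mode

Set $p=1+\lambda$. By (6), (7) and the identity $(1-v^2s^2)g(vs)=\partial_s[sg(vs)]$, we have $D_\parallel=Z(p)-\kappa$, where

$$Z(p)=p+M\int_0^\infty e^{-ps}(1-v^2s^2)g(vs)\,ds,\qquad \kappa=2+b(T+d^2-1).\tag{13}$$

**Nonreal zeros.** Write $p=\sigma(1+i\omega)$ with $\sigma\ge1$ and $\omega\ne0$. We also have $(1-v^2s^2)g(vs)=\partial_v[vg(vs)]$, so rescaling $s$ gives

$$Z(p)=\sigma+\frac{MX_\parallel}{\sigma}+i\omega\Big(\sigma-\frac{MS_\parallel}{\sigma}\Big).$$

Here $X_\parallel=\partial_v(vX)$ and $S_\parallel=\partial_v(vS)$ are evaluated at speed $v/\sigma$ and at $y=\omega^2$. By (9),

$$v(X-S)=\int_0^\infty e^{-t}\,(v\eta^{1/2})\,(1-\eta)\,e^{-yt\eta}\,dt.$$

Each of the last three factors is positive and has a positive derivative in $v$. Thus $X_\parallel>S_\parallel$. If $Z(p)$ is real, then $MS_\parallel=\sigma^2$, and so $Z(p)>2\sigma\ge2$. Therefore $D_\parallel$ has no nonreal zero in $\operatorname{Re}\lambda\ge0$ when $\kappa\le2$.

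**Real zeros.** For $p\ge1$, integration by parts gives

$$Z(p)=p+\frac{M\mu_1(v/p)}p\ge p+\frac{M\mu_1(v)}p.\tag{14}$$

If $M\mu_1\ge1$, then $Z(p)\ge2$, with strict inequality for $p>1$. If $M\mu_1\le1$, then $Z(p)\ge1+M\mu_1=Z(1)$, so $D_\parallel\ge b(1-d^2)$.

We conclude that $D_\parallel$ has no zero in $\operatorname{Re}\lambda\ge0$ whenever

$$b>0,\qquad |d|<1,\qquad T+d^2<1.\tag{15}$$

This region contains the whole range $0<T\le T_*$. Indeed, $\int_0^\infty(sw)'ds=0$ gives $\mu_0=\mu_1+v^2\mu_2$, and the Cauchy–Schwarz inequality gives $\mu_1^2<\mu_0\mu_2$. Hence

$$T_*+v^2T_*^2<\frac{\mu_1+v^2\mu_2}{\mu_0}=1.\tag{16}$$

### 3.3 Phase diagram and anticipation horizon

For the limiting problem (5)–(7), the smooth tracking states are now classified.

- **Delayed or synchronous tracking**, $M\mu_1\le1$. The state is stable for $|d|<1$. For $|d|>1$ it is unstable, because $D_\parallel(0)<0$.
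- **Stable anticipative tracking**, $M\mu_1>1$ and $T<T_c(M,v)$. Both modes are stable.
- **Laterally unstable tracking**, $M\mu_1>1$ and $T>T_c(M,v)$.

For the full network we obtain a bound with no error term.

**Theorem 1.** Let $n\ge2$.

(a) For every $R$ there is $\varepsilon_0(R)>0$ such that, under (3), every smooth tracking state with $T\ge T_*(v)$ is unstable. In particular, every stable state in this regime satisfies

$$t_{ant}<\tau_vT_*(v)<\tau_v,\qquad s_u<\sqrt{6/\pi}\;a.$$

(b) Given $v>0$ and $0<T<T_*(v)$, there is, for all sufficiently small $\varepsilon$, a stable state with these values of $v$ and $T$. Its parameters $M$ and $\beta$ stay bounded as $\varepsilon\to0$. Thus none of the bounds in (a) can be lowered independently of $R$.

*Proof.* The instability in (a) follows from Sec. 3.1 and a perturbation estimate that is uniform as $v,\beta\to0$. That estimate is proved in Appendix C.

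The number $vT_*(v)$ is the mean of the density proportional to $e^{-z/v-z^2/2}$ on $z>0$. It increases strictly with $v$, to the limit $\sqrt{2/\pi}$. Since $s_u=\sqrt3a\,vT$, this gives the distance bound.

For (b), choose $M>1/\mu_1(v)$ with $T_c(M,v)>T$, and put $d=vT$. Since $\partial_\beta f^0=dg(d)\ne0$, the equation $f^\varepsilon=0$ has a solution

$$\beta=\frac{M\mu_1-1}{Tg(vT)}+O(\varepsilon).\tag{17}$$

Neither limiting function vanishes on $\Omega$, by Secs. 3.1 and 3.2. The same therefore holds for small $\varepsilon$. Sharpness of the two constant bounds follows by letting $v\to0$ and $v\to\infty$. ∎

### 3.4 Left–right oscillatory tracking state

We next describe how stability is lost. We use the Hopf theorem for semilinear equations in the following form [13]. Suppose that the nonlinearity is smooth and that the linearization generates a strongly continuous semigroup with negative essential growth bound. Suppose also that its imaginary spectrum is one algebraically simple nonzero pair, which crosses with nonzero speed. Then all small bounded orbits lie on a two-dimensional center manifold, and on it a branch of periodic orbits bifurcates around the equilibrium.

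**Theorem 2.** Let $n\ge2$. Fix $v>0$, $M>1/\mu_1(v)$ and $0<T_0<T_c(M,v)$. For sufficiently small $\varepsilon$ there is a smooth family of tracking states, indexed by $T\in[T_0,T_*(v)]$, along which $\alpha$ decreases. It has these properties.

(a) No state in the family has a forward eigenvalue in $\operatorname{Re}\lambda\ge0$.

(b) There is a threshold $T_c^\varepsilon=T_c(M,v)+O(\varepsilon)$. The state is stable below it and laterally unstable above it. The critical eigenvalues are $\pm i(\sqrt{y_c}+O(\varepsilon))$.

(c) If $n=2$, nonconstant periodic solutions bifurcate at $T_c^\varepsilon$. In the moving frame, with $P$ their period, they satisfy

$$U(x_1,-x_2,t)=U(x_1,x_2,t+P/2).\tag{18}$$

*Proof.* The family is given by (17), whose error is $O(\varepsilon)$ in $C^1$. By (16) we have $vT<1$, so $Tg(vT)$ has positive derivative. Since $A_u=A+O(\varepsilon)$ in $C^1$, the input strength decreases.

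Part (a) follows from (15), (16) and compactness. Part (b) follows from Sec. 3.1, using Rouché's theorem and, near the simple crossing, the implicit function theorem.

For $n=2$ the critical pair is algebraically simple and the essential growth bound is negative (Appendix B), so the Hopf theorem applies. The reflection $x_2\mapsto-x_2$ commutes with the flow and acts as $-1$ on the critical eigenspace. A small periodic orbit and its mirror image both lie on the center manifold. They project to Jordan curves $\Gamma$ and $-\Gamma$ around the origin. These curves enclose equal areas, so they meet, and the two orbits coincide. The reflection thus acts on the orbit as a nontrivial time shift of order two, which is (18). ∎

#### 3.4.1 Biological implications of the horizon

The horizon $\tau_vT_*$ is the mean age of the adaptation trail, with each part weighted by its overlap with the bump. For $v=0.25,\ 0.5,\ 1,\ 2$ it is about $0.90,\ 0.75,\ 0.53,\ 0.32$ times $\tau_v$. Intuitively, an anticipating bump is pushed by its trail and held back by the input. Once the input lies too far back along the trail, the arrangement buckles sideways.

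By (18), the lateral displacement of the bifurcating solutions changes sign every half period, while the forward displacement repeats. This is the symmetry of the alternating sweeps in [10–12]. In the present model it needs no directional circuit or rhythmic drive. It appears when steady anticipation reaches its stability limit.

## 4 Tracking Dynamics on a Line

### 4.1 Stable anticipation beyond $\tau_v$

For $n=1$ there is no lateral mode. Consider first the free travelling wave, for which $b=0$ and $M\mu_1=1$. Here $\kappa=2$, so Sec. 3.2 shows that $\lambda=0$ is the only zero of $D_\parallel$ in $\operatorname{Re}\lambda\ge0$. It is simple, since

$$D_\parallel'(0)=v^2\mu_3/\mu_1>0.\tag{19}$$

Now fix $d\in(0,1)$, switch on a weak input, and adjust $M$ according to (7). The zero moves to

$$\lambda=-\frac{b(1-d^2)\mu_1}{v^2\mu_3}+O(b^2)<0.$$

This holds however large $T=d/v$ is. Appendix C transfers the argument to the full network, uniformly in $v$, with the following result.

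**Theorem 3.** Let $n=1$ and $R>1$. There is $\varepsilon_0(R)>0$ such that the following hold for $0<\varepsilon<\varepsilon_0(R)$.

(a) For every $0<v\le R$ and $0<d\le1-1/R$, some choice of $M$ and $\beta$, bounded in terms of $R$, gives a stable smooth tracking state with these values of $v$ and $d$. In particular, for fixed $\tau$ and $\tau_v$, the stable anticipation times $t_{ant}=\tau_vd/v$ are unbounded.

(b) Every smooth tracking state satisfying (3) and $|d|\ge1+1/R$ is unstable.

#### 4.1.1 Biological implications of the dimension

In this regime, a one-dimensional code is limited in lead distance, by about $\sqrt3a$, but not in lead time. The long leads constructed here use a weak input and an intrinsic speed close to the input speed. They escape the slow-input stability condition of [4] because the damping (19), of order $v^2$, is neglected there. A two-dimensional code cannot use the same tuning, because a free wave has no such damping against a change of heading.

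## 5 Conclusion and Discussion

The slow-input theory of the one-dimensional A-CANN suggests that anticipation cannot exceed the adaptation time constant. For slow, weak adaptation and weak input, we have shown that this fails on the line and holds in every higher dimension. There the optimal bound is $\tau_vT_*(v)$, and it is enforced by a left–right oscillation.

The results have several limits. The constant $\varepsilon_0(R)$ is not explicit. We do not treat adaptation or input strengths of order one, rectified firing rates, or states whose distance from the input diverges as $\varepsilon\to0$. The horizon applies to steady tracking and places no bound on the excursions of an oscillating bump. Finally, we prove that the left–right periodic solutions exist, but we do not determine their stability.

## Appendix A: The Gaussian bump

Use the units of Sec. 2.2, replace $U$ by $AU$, and write $V=mAW$. Let $G=e^{-3|x|^2/4}$ and $G_z=G(\cdot+z)$. In the moving frame centered at the peak of a tracking state, (1) becomes

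$$\varepsilon(\partial_t-\mathbf v\cdot\nabla)U=-U+N(U)-\varepsilon MW+\frac\alpha A G_{\mathbf d},\qquad(\partial_t-\mathbf v\cdot\nabla)W=U-W.$$

For now the velocity $\mathbf v$ and the displacement $\mathbf d$ are arbitrary vectors. The nonlinearity is

$$N(U)=\frac{2^{n/2}(1+B)\,\bar J*U^2}{1+B\|U\|_2^2/\|G\|_2^2},\qquad B=k\rho(2\pi a^2)^{n/2}A^2,$$

where $\bar J$ is the centered Gaussian density with covariance $\frac13I$. The two static heights have product $1/[k\rho(2\pi a^2)^{n/2}]$, so $B>1$.

The map $N$ is smooth from $\mathcal H$ into every $H^s$, and $N(G)=G$. Each derivative $DN(U)$ is compact on $\mathcal H$, since multiplication by $U$ is compact from $\mathcal H$ to $L^2$.

The spectrum of $K=DN(G)$ is known from [1], and we recall the argument. We have

$$Ku=2^{1+n/2}\bar J*(Gu)-\frac{2B}{1+B}\frac{\langle G,u\rangle}{\|G\|_2^2}G.$$

The first term is bounded and self-adjoint in $L^2(G\,dx)\supset\mathcal H$. For a polynomial $h$, it maps $Gh$ to $2G\,\mathbb E\,h(x/2+\xi/\sqrt6)$, with $\xi$ standard normal. It therefore has a complete system of Hermite eigenfunctions, with eigenvalue $2^{1-l}$ in degree $l$. The second term has range $\mathbb RG$ and only replaces the eigenvalue $2$ by $2/(1+B)<1$.

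Thus the spectrum of $K$ on $\mathcal H$ lies in $[0,1]$, and $1$ is an isolated semisimple eigenvalue. Its right and left eigenvectors are

$$\phi_j=-\partial_jG,\qquad \ell_j(u)=\frac{\langle x_jG^2,u\rangle}{\langle x_jG^2,\phi_j\rangle},\qquad j=1,\dots,n.$$

It follows that

$$\|(1+\Lambda-K)^{-1}\|\le C/|\Lambda|\qquad(\operatorname{Re}\Lambda\ge0,\ \Lambda\ne0).\tag{A1}$$

Gaussian integration gives

$$\ell_j(G_z)=-z_jg(z),\qquad \ell_j(-\partial_jG_z)=(1-z_j^2)g(z).\tag{A2}$$

## Appendix B: Exact projection

This appendix proves the Proposition.

**Tracking states.** Define the Fourier multipliers

$$Q_\lambda=q(\lambda-\mathbf v\cdot\nabla),\qquad q(z)=z+\frac M{1+z},\qquad F_\lambda=(1+\varepsilon Q_\lambda)^{-1}.$$

For bounded parameters, $\lambda$ near $\Omega$ and small $|\varepsilon|$, the symbol of $1+\varepsilon Q_\lambda$ has real part at least $1/2$. All parameter derivatives of the symbol of $F_\lambda$ grow at most polynomially in the frequency. Since $N$ is smoothing, the equations below are smooth in all parameters, including at $\varepsilon=0$. Here the parameters may have either sign.

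Eliminate $W$, use $\alpha/A=\varepsilon\beta U(0)$, and add an unknown $\mathbf h\in\mathbb R^n$:

$$U=F_0\big[N(U)+U(0)(\varepsilon\beta G_{\mathbf d}+\mathbf h\cdot\phi)\big],\qquad\nabla U(0)=0.\tag{B1}$$

At $\varepsilon=0$, the pair $(G,0)$ is a solution. The derivative there is

$$(u,\mathbf h)\mapsto\big((1-K)u-\mathbf h\cdot\phi,\ \nabla u(0)\big),$$

which is invertible by Appendix A. The implicit function theorem gives a smooth solution $U=G+O(\varepsilon)$, $\mathbf h=\varepsilon\mathbf f^\varepsilon$. It is unique in a fixed neighborhood of $(G,0)$, and $U$ lies in every $H^s$. Tracking states, centered at their peaks, are exactly the solutions with $\mathbf f^\varepsilon=0$. By uniqueness, the construction commutes with rotations and reflections.

Differentiate (B1) in $\varepsilon$ at zero and apply $\ell_j$. Since $Q_0G=\mathbf v\cdot\phi+M\int_0^\infty e^{-s}G_{s\mathbf v}ds$, formula (A2) gives

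$$\mathbf f^0=(1-M\mu_1)\mathbf v+\beta g(\mathbf d)\mathbf d.$$

Take $\mathbf v=ve_1$. For $j\ge2$, the $j$th component of $\mathbf f^\varepsilon$ vanishes by symmetry when $d_j=0$ and when $\beta=0$. It therefore equals $\beta d_j[g(\mathbf d)+O(\varepsilon)]$, which forces $d_j=0$ in a tracking state. From now on $\mathbf d=de_1$, and $f^\varepsilon$ denotes the first component. This proves item 1 and (4).

**The linearized semigroup.** The linearized equations are

$$\varepsilon(\partial_t-v\partial_1)u=-u+DN(U)u-\varepsilon M\tilde u,\qquad(\partial_t-v\partial_1)\tilde u=u-\tilde u.$$

Without the compact term $DN(U)$, the quantity $\|u\|^2+M\|\tilde u\|^2$ decays at least as fast as $e^{-2t}$ when $0<\varepsilon\le1$. A compact perturbation of the generator preserves the essential growth bound [14, Sec. IV.2], so that bound is at most $-1$. Hence the linearization decays exponentially if it has no eigenvalue in $\operatorname{Re}\lambda\ge0$.

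The nonlinear time-one map is smooth. The principles of linearized stability and instability for maps [15, Sec. 5.1] therefore give the nonlinear statements of Sec. 2.1.

For $\operatorname{Re}\lambda\ge0$, eliminating $\tilde u$ gives the eigenvalue equation

$$\mathcal A_\lambda u:=(1+\varepsilon Q_\lambda-DN(U))u=0.$$

Here $\|F_\lambda\|\le1$ on each Sobolev space, so $u=F_\lambda DN(U)u$ implies $\|\partial_1u\|\le C\|u\|$. It follows that $\|(1+\varepsilon\lambda-K)u\|\le C\varepsilon\|u\|$. By (A1), $|\lambda|$ is bounded independently of $\varepsilon$, so all these eigenvalues lie in $\Omega$.

**The two scalar functions.** The operator $\mathcal A_\lambda$ preserves parity in each of $x_2,\dots,x_n$. On a parity class containing no $\phi_j$, the operator $F_\lambda\mathcal A_\lambda=1-K+O(\varepsilon)$ is invertible. By symmetry, it remains to consider the classes of $\phi_1$ and $\phi_2$.

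In the class of $\phi_j$, the system

$$F_\lambda\mathcal A_\lambda u-\zeta F_\lambda\phi_j=u_0,\qquad \ell_j(u)=c$$

has a unique solution $(u,\zeta)$ for any data $(u_0,c)$, because it does at $\varepsilon=0$. At $\varepsilon=0$ we have $\zeta=-\ell_j(u_0)$. We can thus write

$$\zeta=\varepsilon D_j^\varepsilon(\lambda)c-\psi_\lambda(u_0),\qquad\psi_\lambda=\ell_j+O(\varepsilon).$$

This defines $D_\parallel^\varepsilon=D_1^\varepsilon$ and $D_\perp^\varepsilon=D_2^\varepsilon$, whether or not $f^\varepsilon=0$. Taking $\zeta=0$ shows that, for every $u$ in the class,

$$\varepsilon D_j^\varepsilon(\lambda)\,\ell_j(u)=\psi_\lambda(F_\lambda\mathcal A_\lambda u).\tag{B2}$$

By unique solvability, $\mathcal A_\lambda$ has a kernel in this class exactly when $D_j^\varepsilon(\lambda)=0$. The kernel is then one-dimensional, and $\ell_j$ is nonzero on it. A Jordan chain at $\lambda_0$ would give $\mathcal A_\lambda(u+(\lambda-\lambda_0)u')=O((\lambda-\lambda_0)^2)$ for some $u'$, and hence a double zero by (B2). Simple zeros are therefore algebraically simple eigenvalues within the class.

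To compute the limit, take $u=-\partial_jU$ and differentiate (B1) in $x_j$:

$$\mathcal A_\lambda u=\varepsilon\big[(Q_\lambda-Q_0)u-U(0)\,\partial_j(\beta G_{\mathbf d}+f^\varepsilon\phi_1)\big].\tag{B3}$$

Insert this into (B2), divide by $\varepsilon$, and let $\varepsilon\to0$. Parity gives $\ell_j(\partial_j\phi_1)=0$, and (A2) then gives (5) and (6). This completes the proof of the Proposition. ∎

When $f^\varepsilon=0$, the same computation at $\lambda=0$ gives a more precise estimate:

$$D_j^\varepsilon(0)=\beta\big[(1-d_j^2)g(d)+O(\varepsilon)\big],\qquad d_1=d,\quad d_2=0.\tag{B4}$$

## Appendix C: Uniform estimates

The stability margins vanish as $v\to0$ or $\beta\to0$, so an $O(\varepsilon)$ error bound is not enough for Theorems 1(a) and 3. Two exact facts show that the errors vanish at the same rate. Below, the constants $c,C>0$ depend only on $R$ and the fixed parameters.

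**Fact 1: the reduction is exact at rest.** At $v=d=0$, equation (B1) has a solution on the line $\mathbb RG$ with $\mathbf h=0$, by the scalar implicit function theorem. Uniqueness gives $U=U(0)G$. Equation (B3) then yields, for all small $\varepsilon$,

$$D_j^\varepsilon(\lambda)=\lambda+\beta-\frac{M\lambda}{1+\lambda}.$$

Next, differentiate (B1) at this point in a direction $(\dot v,\dot d)$. Since $q'(0)=1-M$, the differentiated equation has the solution $\dot U=0$, $\dot f^\varepsilon=(1-M)\dot v+\beta\dot d$, and this solution is unique.

**Fact 2: a free wave has a double lateral zero.** Suppose $n\ge2$, $\beta=0$, $f^\varepsilon=0$ and $v\ne0$. For $u=-\partial_2U$, equation (B3) gives $\mathcal A_0u=0$. Rotate $\mathbf v$ toward $e_2$, and let $\chi$ be the derivative of $U$ with respect to the angle. Then $\chi$ lies in the class of $\phi_2$, and

$$\mathcal A_0\chi+\varepsilon v\,q'(-v\partial_1)u=0.$$

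Thus $\mathcal A_\lambda(u+\lambda\chi/v)=O(\lambda^2)$, and (B2) gives $D_\perp^\varepsilon(\lambda)=O(\lambda^2)$.

**Parametrization of the states.** Under $(v,d)\mapsto(-v,-d)$, the function $f^\varepsilon$ is odd and the functions $D_j^\varepsilon$ are even. When $\beta=0$, none of them depends on $d$. Hence

$$f^\varepsilon=vf_1+\beta d\,f_2,\qquad f_1=\frac{f^\varepsilon|_{d=0}}v,$$

with $f_1,f_2$ smooth and even in $(v,d)$. At $\varepsilon=0$ they equal $1-M\mu_1$ and $g(d)$. At $v=d=0$ they equal $1-M$ and $1$ for all $\varepsilon$, by Fact 1.

Put $\gamma=\beta T$. A tracking state satisfies $f_1+\gamma f_2=0$, so $\gamma$ is bounded under (3). Regard $\beta,\gamma\ge0$ and $v,d$ as independent variables in a compact box. On a sufficiently large bounded interval of $M$,

$$\partial_M(f_1+\gamma f_2)=-\mu_1+O(\varepsilon)<0.$$

The equation therefore has a unique smooth solution $M^\varepsilon(\beta,\gamma,v,d)$ in that interval, with $M^0=(1+\gamma g(d))/\mu_1\ge1$. This solution is even in $(v,d)$, and it is independent of $\varepsilon$ at $v=d=0$. When $\gamma=\beta d/v$, the value $M^0$ satisfies (7).

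**Proof of Theorem 1(a).** Define

$$\Delta(\lambda)=D_\perp^\varepsilon(\lambda;M^\varepsilon)-D_\perp(\lambda;M^0),\qquad \Xi=\Big(\operatorname{Re}\Delta(i\omega),\ -\frac{\operatorname{Im}\Delta(i\omega)}\omega\Big).$$

The vector $\Xi$ is smooth, even in $\omega$, and even in $(v,d)$. It vanishes on each of three sets:

- $\varepsilon=0$, by definition;
- $v=d=0$, by Fact 1;
- $\beta=\gamma=\omega=0$, by Fact 2 and continuity.

By the first two properties and evenness, Taylor's formula writes $\Xi$ as $\varepsilon$ times a quadratic form in $(v,d)$. Its coefficients are weighted averages of $\partial_\varepsilon\partial_{(v,d)}^2\Xi$. They are smooth and even in $\omega$, and they vanish on the third set. Hence, for $|\omega|\le C_0$,

$$|\Xi|\le C\varepsilon\,(v^2+d^2)(\beta+\gamma+\omega^2).\tag{C1}$$

Now take a tracking state with $T\ge T_*(v)$, and let $0<|\omega|\le C_0$. By (7), (8) and (10), the corresponding vector for $D_\perp(\cdot\,;M^0)$ is

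$$\Pi=\Big(\operatorname{Re}D_\perp(i\omega),\ -\frac{\operatorname{Im}D_\perp(i\omega)}\omega\Big)=b\,(1,T)-M^0Y\,(1,\Theta).$$

We have $\Pi_2-\Theta\Pi_1=b(T-\Theta)$ and $\Pi_2-T\Pi_1=M^0Y(T-\Theta)$. Since $0<\Theta<1$, these identities give

$$|\Pi|\ge\frac{T-\Theta}{4(1+T)}\big[b(1+T)+M^0Y\big].$$

The bracket is at least $c(\beta+\gamma+\omega^2)$, because $b(1+T)=g(d)(\beta+\gamma)$ and, by (9), $Y\ge c\omega^2$.

For the prefactor, (10) gives

$$T_*-\Theta(\omega^2)\ge2v^2\big(\langle\theta\rangle_{C_0^2}-\langle\theta\rangle_\infty\big)\ge cv^2.$$

The last step holds because the difference of means is positive and continuous on $0\le v\le R$. If $T\le2$, then $d\le2v$. If $T\ge2$, then $(T-\Theta)/(1+T)\ge1/3$. In both cases,

$$|\Pi|\ge c\,(v^2+d^2)(\beta+\gamma+\omega^2).\tag{C2}$$

For $\varepsilon<\varepsilon_0(R)$, we claim that the homotopy $D_\perp+s\Delta$, $0\le s\le1$, has no zero on $\partial\Omega$. At nonzero imaginary points this follows from (C1) and (C2). At $\lambda=0$ both ends of the homotopy are positive, by (B4). On the semicircle it follows from $D_\perp=\lambda+O(1)$ and $\Delta=O(\varepsilon)$, with $C_0$ large.

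Thus $D_\perp^\varepsilon$ and $D_\perp$ have equally many zeros inside $\Omega$. Since $T\ge T_*>T_c(M^0,v)$, that number is two by Sec. 3.1. The state is unstable. ∎

**Proof of Theorem 3.** First take $\beta=\gamma=0$ and $M=M^\varepsilon$. By (B4), the function $E^\varepsilon(\lambda)=D_\parallel^\varepsilon(\lambda)/\lambda$ is smooth. It is even in $v$, and at $v=0$ it equals $\lambda/(1+\lambda)$ by Fact 1. Hence $E^\varepsilon-E^0=O(\varepsilon v^2)$ on $\Omega$.

By Sec. 4.1, the only zero of $E^0$ on $[0,R]\times\Omega$ is $(v,\lambda)=(0,0)$. Near that point, (19) gives

$$E^0=\lambda+6v^2+O(|\lambda|^2+v^4).$$

Since $|\lambda+6v^2|\ge\max(|\lambda|,6v^2)$ for $\operatorname{Re}\lambda\ge0$, compactness gives $|E^0|\ge cv^2$ throughout. For $\varepsilon<\varepsilon_0(R)$ and every $v\in(0,R]$, it follows that $E^\varepsilon$ has no zero in $\Omega$ and that $E^\varepsilon(0)>0$.

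Now fix $\varepsilon$, $v$ and $0<d\le1-1/R$. Set $\gamma=\beta d/v$ and $M=M^\varepsilon$, and let $\beta\downarrow0$. These parameters give tracking states. The only zero of $D_\parallel^\varepsilon$ that could lie in $\Omega$ is the simple real zero near the origin. By (B4), it equals

$$-\beta\,\frac{(1-d^2)g(d)+O(\varepsilon)}{E^\varepsilon(0)}+o(\beta),$$

which is negative for small $\beta$. This proves (a).

For (b), formula (B4) gives $D_\parallel^\varepsilon(0)<0$, while $D_\parallel^\varepsilon(C_0)>0$. There is therefore a positive eigenvalue. ∎

## References

1. C. C. A. Fung, K. Y. M. Wong, S. Wu. A moving bump in a continuous manifold: a comprehensive study of the tracking dynamics of continuous attractor neural networks. *Neural Computation* 22 (2010).
2. H. T. Blair, P. E. Sharp. Anticipatory head direction signals in anterior thalamus. *J. Neuroscience* 15 (1995).
3. Y. Mi, C. C. A. Fung, K. Y. M. Wong, S. Wu. Spike frequency adaptation implements anticipative tracking in continuous attractor neural networks. *NIPS* (2014).
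4. Y. Li, T. Chu, S. Wu. Dynamics of adaptive continuous attractor neural networks. arXiv:2410.06517.
5. C. C. A. Fung, K. Y. M. Wong, H. Mao, S. Wu. Fluctuation-response relation unifies dynamical behaviors in neural fields. arXiv:1409.2114.
6. S. E. Folias, P. C. Bressloff. Stimulus-locked traveling waves and breathers in an excitatory neural network. *SIAM J. Appl. Math.* 65 (2005).
7. Y. Park, B. Ermentrout. Scalar reduction of a neural field model with spike frequency adaptation. arXiv:1801.06168.
8. H. U. Voss. Signal prediction by anticipatory relaxation dynamics. arXiv:1508.01088.
9. F. Emina, E. Kropff. Prospective coding and path integration emerge as equilibrium solutions of self-organizing neural networks with firing-rate adaptation. arXiv:2606.14649.
10. A. Z. Vollan, R. J. Gardner, M.-B. Moser, E. I. Moser. Left–right-alternating theta sweeps in entorhinal–hippocampal maps of space. *Nature* 639 (2025).
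11. Z. Ji, T. Chu, S. Wu, N. Burgess. A systems model of alternating theta sweeps via firing rate adaptation. *Current Biology* 35 (2025).
12. J. Widloski, D. Theurel, D. J. Foster. Spontaneous alternation of place-cell sequences in the open field through spike frequency adaptation. *Cell Reports* 44 (2025).
13. Z. Liu, P. Magal, S. Ruan. Hopf bifurcation for non-densely defined Cauchy problems. *Z. Angew. Math. Phys.* 62 (2011). For the center manifold, see P. Magal, S. Ruan, *Mem. Amer. Math. Soc.* 202 (2009).
14. K.-J. Engel, R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.
15. D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.
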